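# The cost of delocalization in Hamiltonian learning from an unknown state

Claude

*Autonomous unpublished manuscript*

**Abstract.** The couplings of a Hamiltonian can be reconstructed from the evolution of one unknown state, and spreading that state over many energy eigenstates typically makes the reconstruction well conditioned. We determine what this spreading costs in measurements. We consider $N_q$ qubits, polynomially many known Pauli terms, and level spacings of at least $2^{-3N_q}$. The state is an unknown equal-weight superposition of $r$ eigenstates with a well-conditioned covariance matrix. Copies are measured one at a time, adaptively and at arbitrary times. Once $r$ exceeds a polynomial threshold, every such model requires $\Omega(\min\{r^{2/3},2^{N_q/2}\})$ shots. At constant accuracy this is tight, up to polynomial factors, for commuting terms. For free fermions and superpolynomial $r$, the cost rises to $\min\{r,2^{N_q/2}\}^{1\pm o(1)}$, and no model has a larger exponent. For $r\ll 2^{N_q}$, these bounds exceed the birthday scale $\sqrt r$ reached by earlier arguments.

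## 1 Introduction

A quantum simulator can be trusted only as far as its Hamiltonian is known. Hamiltonian learning infers the couplings from experiments, and its cost is commonly counted in shots. When the experimenter prepares known states, polynomially many shots suffice for local interactions [1–3]. For generic couplings this remains true under severe restrictions on control [4]. Less is known when the state is itself unknown, a setting sometimes called blind estimation [5].

Rattacaso, Passarelli and Lucignano [6] gave an algorithm that needs no description of the initial state. It performs tomography along one trajectory and inverts a Total Quantum Covariance Matrix (TQCM). They relate this matrix to the inverse participation ratio (IPR) of the state in the energy basis. They conclude that equal-weight superpositions of all eigenstates, with arbitrary phases, are optimal. Their protocol uses $N_S\geq3^{N_q}$ shots, and their statistical error estimate scales as $(3/2)^{N_q/2}/\sqrt{N_S}$. They suggest replacing full tomography by a polynomial set of adaptively chosen observables.

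The closest known lower bounds concern purity. With single-copy measurements in dimension $D$, testing purity and estimating overlaps to constant accuracy take $\Theta(\sqrt D)$ copies [7–10]. Random subset phase states on $r$ basis vectors look Haar random up to about $\sqrt r$ copies [11, 12]. For superpositions of $r$ eigenstates, these arguments stop at $\sqrt r$, where the same eigenstate starts to be sampled twice. They indicate the right answer for complete delocalization, but leave its dependence on the IPR open.

In this paper we find that dependence for equal-weight superpositions, for which $\mathrm{IPR}=1/r$. Write $d=2^{N_q}$. Under the assumptions of Section 2, at constant accuracy and with polynomial factors omitted, the results are as follows.

| Model | Shots necessary | Shots sufficient |
|---|---|---|
| Any Pauli terms | $\min\{r^{2/3},\sqrt d\}$ | $\min\{r,\sqrt d\}$ |
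| Commuting terms | $\min\{r^{2/3},\sqrt d\}$ | $\min\{r^{2/3},\sqrt d\}$ |
| Free fermions, $r$ superpolynomial | $\min\{r,\sqrt d\}^{1-o(1)}$ | $\min\{r,\sqrt d\}$ |
| Spin chain with all terms of range $k$ | $\min\{r,\sqrt d\}\,d^{-O((\log k)/k)}$ | $\min\{r,\sqrt d\}$ |

All the hard instances have nearly optimal covariance matrices. The lower bounds concern learners that, like the algorithm of Ref. [6], are not told the initial state. They do not apply when that state is known.

## 2 The learning problem

A *model* is a list $L_1,\dots,L_l$ of distinct non-identity Pauli strings, and the Hamiltonian is $H=\sum_i h_iL_i$. The covariance matrix of a pure state $\rho=|\psi\rangle\langle\psi|$ is

$$
V_{ij}=-\operatorname{Tr}\big([L_i,\rho][L_j,\rho]\big)=2\operatorname{Re}\langle L_iL_j\rangle-2\langle L_i\rangle\langle L_j\rangle .
$$

The TQCM is its sum over the observation times. Since $V_{ii}\le2$, the smallest eigenvalue of $V$ is at most $2$.

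Given $r$, we call the pair $(H,\psi)$ *admissible* if:

- **(i)** $\|h\|\le1$ in Euclidean norm, and the $d$ eigenvalues of $H$ are pairwise at least $d^{-3}$ apart.
- **(ii)** $|\psi\rangle=r^{-1/2}\sum_{\alpha\in S}z_\alpha|\alpha\rangle$, where the $|\alpha\rangle$ are the eigenstates of $H$, $|S|=r$ and $|z_\alpha|=1$.
- **(iii)** $V\succeq I$.

The learner knows the model and $r$. In each shot it chooses a time $t\in\mathbb R$ and a measurement (POVM) with finitely many outcomes, and applies it to a fresh copy of $e^{-iHt}|\psi\rangle$. Its choices may be random and may depend on all earlier outcomes. For $0<\varepsilon<1$, let $N_S^*$ be the least number of shots with which some learner achieves $\|\hat h-h\|\le\varepsilon$ with probability at least $2/3$ on every admissible pair.

Our hard states come from the ensemble $\mathcal E_r(H)$, in which $S$ is a uniformly random $r$-subset and the $z_\alpha$ are independent uniform phases.

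**Lemma 1.** *For every nondegenerate $H$ and $\psi\sim\mathcal E_r(H)$, we have $\mathbb E\|V-2I\|_F^2\le32\,l^2/r$. In particular, (iii) holds with probability at least $0.99$ when $r\ge3200\,l^2$.*

*Proof.* Let $W$ be a traceless unitary, and expand $\langle W\rangle$ in the eigenbasis. The diagonal part is the mean of $r$ samples, drawn without replacement, from numbers of mean zero and modulus at most one. Its mean square is at most $1/r$. Under the phase average, the off-diagonal terms are orthogonal to it and to each other. They contribute at most $d^{-2}\sum_{\alpha\beta}|W_{\alpha\beta}|^2=1/d$. Hence $\mathbb E|\langle W\rangle|^2\le2/r$.

Taking $W=L_i$, and $W=L_iL_j$ for $i\ne j$, gives $\mathbb E|V_{ij}-2\delta_{ij}|^2\le32/r$. The last claim is Markov's inequality. ∎

The ensemble is invariant under time evolution. By convexity, the same estimate holds for the TQCM divided by the number of time steps, on any fixed time grid. Delocalization beyond $O(l^2)$ eigenstates therefore improves its smallest eigenvalue by at most a constant factor.

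Now fix $H$ satisfying (i) with $\|h\|=1$. Let $P_H$ be the distribution of the learner's record, averaged over $\psi\sim\mathcal E_r(H)$. If $r\geq3200\,l^2$, a successful learner lands within $\varepsilon$ of $h$ with probability at least $0.99\cdot2/3=0.66$ under $P_H$. The same holds for $-h$ under $P_{-H}$. These two events are disjoint, so the total variation distance must satisfy

$$
\mathrm{TV}(P_H,P_{-H})\ge0.32. \tag{1}
$$

Both of our lower bounds are obtained by contradicting Eq. (1).

## 3 Learning algorithms

We first give the upper bounds against which the lower bounds will be compared.

**Theorem 1.** *For every model,*

$$
N_S^*\le \mathrm{poly}(l,N_q,1/\varepsilon)\,\min\{r,\sqrt d\}.
$$

*If the $L_i$ commute, then*

$$
N_S^*\le \mathrm{poly}(l,1/\varepsilon)\,\min\{r^{2/3},\sqrt d\}.
$$

We keep the linear system $Vh\approx B$ of Ref. [6] and change how $B$ is measured. With $R_j=e^{-i\pi L_j/4}$ we have $-i[L_j,\rho]=R_j\rho R_j^\dagger-R_j^\dagger\rho R_j$. Therefore

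$$
B_j\equiv\frac{\operatorname{Tr}\big(-i[L_j,\rho]\,\rho(\delta t)\big)}{\delta t}
=\frac{|\langle R_j\psi|\psi(\delta t)\rangle|^2-|\langle R_j^\dagger\psi|\psi(\delta t)\rangle|^2}{\delta t}. \tag{2}
$$

Learning thus reduces to estimating $2l$ overlaps. The bounds $\sqrt d$ and $r$ follow from the estimators of Refs. [8] and [13], respectively.

The exponent $2/3$ uses adaptivity. For commuting terms the eigenbasis is known, so the learner can first collect a set $T$ of occupied eigenstates and then estimate overlaps inside their span. The projection succeeds with probability $|T|/r$, and about $\sqrt{|T|}$ successes are needed. The total $|T|+r/\sqrt{|T|}$ is smallest at $|T|\approx r^{2/3}$.

The proof is in Appendix A. Only shots are counted: the measurements may entangle the qubits of one copy, and we do not claim computational efficiency.

## 4 Lower bounds and inverse participation ratio

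The first lower bound holds for each Hamiltonian separately, even if the learner is told $H$ up to its sign.

**Theorem 2.** *For every nondegenerate $H$ and every learner using $N_S\le r$ shots,*

$$
\mathrm{TV}(P_H,P_{-H})\le\frac{2N_S^3}{r^2}+\frac{4N_S^2}{d}. \tag{3}
$$

*Consequently, if $3200\,l^2\le r\le d$ and the model contains a Hamiltonian satisfying (i), then*

$$
N_S^*>\tfrac14\min\{r^{2/3},\sqrt d\}=\tfrac14\min\{\mathrm{IPR}^{-2/3},2^{N_q/2}\}.
$$

We compare $\rho$ with the dephased state $\bar\rho=r^{-1}\sum_{\alpha\in S}|\alpha\rangle\langle\alpha|$, which does not evolve. The key estimate says that measuring $M$ copies, even jointly, reveals little about the coherences of one further copy.

**Lemma 2.** *Let $\psi\sim\mathcal E_r(H)$, and let $p(y|\psi)$ be the outcome probabilities of any POVM on $M\le r$ copies of $\psi$. Then*

$$
\sum_y\Big\|\mathbb E\big[p(y|\psi)(\rho-\bar\rho)\big]\Big\|_1\le\frac{2M^2}{r^2}+\frac{4M}{d}.
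$$

The proof, in Appendix B, charges $O(1/d)$ for each eigenstate that occurs once among the copies, and $O(1/r)$ for each that occurs repeatedly.

*Proof of Theorem 2.* We dephase the copies one at a time. Akresh and Beckey [10] use a similar telescoping argument for Haar-random states, with depolarization in place of dephasing.

Let $P^{(j)}$ be the distribution of the record when the first $j$ shots start from $\rho$ and the others from $\bar\rho$. Then $P^{(N_S)}=P_H$, while $P^{(0)}$ is the same for $H$ and $-H$.

To compare $P^{(j)}$ with $P^{(j-1)}$, take $N_S-1$ copies of $\psi$. Use $j-1$ of them for the first $j-1$ shots and measure the others in the eigenbasis. This is a POVM, whose outcome we call $y$. The last $N_S-j$ shots can be simulated from $y$ by preparing the observed eigenstates. Hence both distributions arise from the same channel, applied to $y$ and to one register holding either $\rho$ or $\bar\rho$. Lemma 2 gives

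$$
\mathrm{TV}(P^{(j)},P^{(j-1)})\le N_S^2/r^2+2N_S/d .
$$

Summing over $j$, for $H$ and for $-H$, proves Eq. (3).

For the consequence, rescale a Hamiltonian satisfying (i) so that $\|h\|=1$. This does not decrease its level spacings. If $N_S\le\frac14\min\{r^{2/3},\sqrt d\}$, the right side of Eq. (3) is at most $9/32$, contradicting Eq. (1). ∎

The algorithm that attains $r^{2/3}$ needs to know the eigenbasis. Our second bound shows that the cost becomes almost linear in $r$ when the model can hide that basis.

**Theorem 3.** *Let $3200\,l^2\le r\le d$ and $s=\min\{r,\lfloor\sqrt d\rfloor\}$. Suppose that the model contains a random Hamiltonian that always satisfies (i) with $\|h\|=1$. Suppose also that, for some integer $m\ge2$ and some $K\geq1$, its eigenstates obey*

$$
\mathbb E\big(d\,|\langle v|\alpha\rangle|^2\big)^m\le K^m \tag{4}
$$

*for every fixed unit vector $v$ and every label $\alpha$. Then, with a universal constant $c>0$,*

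$$
N_S^*\ge\frac{c\,s^{1-5/m}}{m\,K^2\log s}.
$$

The proof, in Appendix C, shows that with fewer shots the record is close to the one produced by the maximally mixed state. Condition (4) implies that a measurement chosen independently of the eigenbasis is only weakly sensitive to every combination of coherences. This gives one positive kernel that dominates the likelihood correlations of all shots. The domination is preserved under adaptive choices, which permits a second-moment bound on the whole record.

## 5 Examples

Throughout this section $3200\,l^2\le r\le d$. Let $H_0$ be the multiple of $\sum_{j=1}^{N_q}2^{-j}\sigma_j^z$ with $\|h\|=1$. Its level spacings are at least $2/d$. Since $\|h\|^2=\operatorname{Tr}(H^2)/d$, every conjugate $UH_0U^\dagger$ in the model also satisfies (i) with $\|h\|=1$.

### 5.1 Ising model

Take the terms $\sigma_i^z$ together with any set of terms $\sigma_i^z\sigma_j^z$. This model contains $H_0$, so Theorems 1 and 2 give

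$$
\tfrac14\min\{r^{2/3},\sqrt d\}<N_S^*\le\mathrm{poly}(N_q,1/\varepsilon)\min\{r^{2/3},\sqrt d\}.
$$

The cost saturates at $r\approx d^{3/4}$.

### 5.2 Free fermions

Take all quadratic terms $i\gamma_a\gamma_b$ in $2N_q$ Majorana operators. Under the Jordan–Wigner transformation these are, up to signs, $l=N_q(2N_q-1)$ Pauli strings. Let $H=UH_0U^\dagger$, with $U$ a Haar-random element of $\mathrm{Spin}(2N_q)$ acting on Fock space. Then $H$ is quadratic, and its eigenstates are the vectors $U|x\rangle$, with $|x\rangle$ in the computational basis.

For a suitable choice of positive roots, $|x\rangle$ is a highest-weight vector of a half-spin representation. Thus $|x\rangle^{\otimes m}$ generates an irreducible representation of highest weight $(m/2,\dots,m/2,\pm m/2)$. By Weyl's formula, its dimension is

$$
D_m=\prod_{0\le i<j<N_q}\frac{m+i+j}{i+j}
=\prod_{j=1}^{N_q-1}\prod_{a=0}^{m-1}\frac{2j+a}{j+a}
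\ge\Big(\frac d2\Big)^m(eN_q)^{-m^2/4}.
$$

Here we used $(2j+a)/(j+a)\ge2e^{-a/(2j)}$. By Schur's lemma, the average of $(U|x\rangle\langle x|U^\dagger)^{\otimes m}$ is a projector divided by $D_m$. Hence Eq. (4) holds with $K=2(eN_q)^{m/4}$.

Choose $m=2+\lfloor\sqrt{\log s/\log N_q}\rfloor$ and note that $s\ge N_q$. Theorems 1 and 3 give

$$
s\,e^{-O(\sqrt{\log s\,\log N_q})}\le N_S^*\le s\,\mathrm{poly}(N_q,1/\varepsilon).
$$

At constant accuracy and superpolynomial $r$, the cost is therefore $\min\{r,\sqrt d\}^{1\pm o(1)}$. Its exponent saturates already at $r\approx\sqrt d$.

### 5.3 Finite-range spin chains

Take all non-identity Pauli strings supported on $k$ consecutive sites, with $2\le k\le N_q$. Cut the chain into at most $2N_q/k$ blocks of at most $k$ sites. Let $U$ be a product of independent Haar unitaries on the blocks. Then $H=UH_0U^\dagger$ lies in the model.

A block of dimension $q$ has an $m$-th symmetric subspace of dimension $\binom{q+m-1}{m}\ge(q/m)^m$. Applying Schur's lemma to each block gives Eq. (4) with $K=m^{2N_q/k}$. With $m=k$, Theorem 3 yields

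$$
N_S^*\ge\frac{c}{kN_q}\,s\;d^{-(3+4\log_2k)/k}.
$$

For every $\delta>0$, a fixed interaction range therefore forces $\min\{r,\sqrt d\}\,2^{-\delta N_q}$ shots once $N_q$ is large.

## 6 Conclusions and outlook

For an unknown initial state, the conditioning of the TQCM and the cost of learning depend very differently on delocalization. A random superposition of $O(l^2)$ eigenstates already has a nearly optimal covariance matrix, and polynomially many shots suffice to learn from it. Maximally delocalized states with random phases require $\Omega(2^{N_q/2})$ shots.

This determines how far the exponential overhead of Ref. [6] can be reduced on those states. For polynomially many couplings and constant accuracy, the optimal base is $\sqrt2$. No adaptive choice of single-copy measurements or observation times lowers it further.

We have not optimized the dependence on $l$ and $\varepsilon$, and our statements in terms of the IPR cover only equal weights. It also remains open whether some nearest-neighbour qubit chain requires a number of shots almost linear in $r$.

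## Appendix A: Details of the learning algorithms

We prove Theorem 1 using two published results on single-copy measurements. Both hold with any constant success probability.

- **Overlap estimation [8].** For unknown states $\sigma,\sigma'$ in dimension $D$, the overlap $\operatorname{Tr}(\sigma\sigma')$ can be estimated within $\eta$ from $O(\sqrt D/\eta+1/\eta^2)$ copies.
- **Classical shadows [13].** The fidelities of an unknown state with all members of a finite set $\mathcal N$ of known pure states can be estimated within $\eta$ from $O(\eta^{-2}\log(2|\mathcal N|))$ copies.

**Reduction to overlaps.** Since $\|H\|\le\sqrt l$, Taylor's theorem gives

$$
\|\rho(\delta t)-\rho+i\,\delta t\,[H,\rho]\|_1\le2l\,\delta t^2 .
$$

Because $\operatorname{Tr}([L_j,\rho]\rho)=0$, it follows that $|B_j-(Vh)_j|\le4l\,\delta t$. Set

$$
\delta t=\frac{\varepsilon}{20\,l^{3/2}},\qquad \eta=\frac{\varepsilon\,\delta t}{20\sqrt l}.
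$$

Estimate each overlap in Eq. (2) within $\eta$. Estimate each $V_{ij}$ within $\varepsilon/(20l)$, which takes $\mathrm{poly}(l,1/\varepsilon)$ Pauli measurements. The estimates satisfy $\|\hat B-\hat Vh\|\le7\varepsilon/20$, and (iii) gives $\|\hat V^{-1}\|\le2$. Thus $\hat h=\hat V^{-1}\hat B$ is within $\varepsilon$ of $h$.

By taking medians of $O(\log 2l)$ repetitions, it suffices to estimate one overlap $|\langle\phi|\chi\rangle|^2$ with probability $0.9$. Here $\chi=\psi(\delta t)$, and $\phi$ is $R_j\psi$ or $R_j^\dagger\psi$. The known rotation can be absorbed into the measurement. Overlap estimation does this with $O(\sqrt d/\eta^2)$ shots.

**The bound linear in $r$.** Take a $\nu$-net of the unit ball of couplings, of size at most $(3/\nu)^l$, with $\nu=\eta/(4\sqrt l\,d^4)$. Fix an eigenbasis for each net Hamiltonian. Let $\mathcal N$ contain all equal-weight superpositions of $r$ vectors from one of these bases, with phase angles on a grid of mesh $\eta$. Then

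$$
\log|\mathcal N|=O\big((l+r)\log(ld/\eta)\big).
$$

Some net Hamiltonian $H'$ satisfies $\|H-H'\|\le\sqrt l\,\nu$. By (i), Weyl's inequality and the Davis–Kahan theorem, corresponding eigenvectors of $H$ and $H'$ differ by $O(\eta/d)$, up to phases. Each of $\psi$ and $\psi(\delta t)$ is therefore within $O(\eta)$ of a member of $\mathcal N$.

For each of these two states, estimate all fidelities with $\mathcal N$ within $\eta^2$ and choose the maximizer. It has infidelity $O(\eta^2)$, and hence trace distance $O(\eta)$, from the true state. After rescaling $\eta$ by a constant, this gives the overlap with $O(\eta^{-4}\log|\mathcal N|)$ shots.

**Commuting terms.** The common eigenbasis of the $L_i$ is known. It is the eigenbasis of $H$, because $H$ is nondegenerate. Both $\phi$ and $\chi$ have equal weights on $S$. For a large constant $C_0$, let

$$
D=\min\{r,\lceil r^{2/3}+C_0\eta^{-2}\rceil\}.
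$$

Measure in the eigenbasis until $D$ distinct labels have appeared. They form a uniformly random $D$-subset $T$ of $S$. If $D\le r/2$, the expected number of shots is at most $2D$. Otherwise $r=O(\eta^{-2})$, and the expected number is at most $r^2=O(\eta^{-4})$.

Let $\phi_T$ and $\chi_T$ be the normalized projections onto the span of $T$. The amplitude $\langle\phi|\chi\rangle$ is an average of $r$ unit complex numbers, and $\langle\phi_T|\chi_T\rangle$ is their average over $T$. The mean-square difference is zero if $D=r$, and at most $1/D\le\eta^2/C_0$ otherwise. For large $C_0$, the two squared moduli differ by at most $\eta/2$ with probability at least $0.99$.

The projection succeeds with probability $D/r$, and projecting and then measuring is a single POVM. Overlap estimation in dimension $D$ thus has expected cost

$$
O\Big(\frac rD\cdot\frac{\sqrt D}{\eta^2}\Big)=O(r^{2/3}/\eta^2).
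$$

Stopping both stages at a large constant multiple of these expected costs adds a failure probability of at most $0.01$. ∎

## Appendix B: Details of the coherence estimate

We prove Lemma 2. The case $M=0$ is immediate. Refining the POVM cannot decrease the left side, so we may assume it has rank one. Writing $\psi_\alpha=\langle\alpha|\psi\rangle$, we then have

$$
p(y|\psi)=\Big|\sum_{|\mathbf k|=M}c^y_{\mathbf k}\,\psi^{\mathbf k}\Big|^2,\qquad \psi^{\mathbf k}=\prod_\alpha\psi_\alpha^{k_\alpha}.
$$

Completeness gives the identity $\sum_yp(y|\psi)=\|\psi\|^{2M}$ on $\mathbb C^d$. Comparing coefficients,

$$
\sum_y|c^y_{\mathbf k}|^2=\frac{M!}{\prod_\alpha k_\alpha!}. \tag{5}
$$

Let $\sigma(\mathbf k)$ be the number of nonzero entries of $\mathbf k$. Let $q_\sigma$ be the probability that $\sigma$ given labels all lie in $S$, with $q_\sigma=0$ for $\sigma>r$. Then

$$
\mathbb E\big[\psi^{\mathbf k}\,\overline{\psi^{\mathbf k'}}\big]=\delta_{\mathbf k\mathbf k'}\,r^{-|\mathbf k|}q_{\sigma(\mathbf k)}.
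$$

Fix $y$ and drop it from the coefficients. The matrix $\mathbb E[p(y|\psi)(\rho-\bar\rho)]$ has zero diagonal. For $\alpha\ne\beta$, its entry is

$$
\mathbb E\big[p(y|\psi)\psi_\alpha\bar\psi_\beta\big]
=r^{-M-1}\sum_{|\mathbf j|=M-1}\bar c_{\mathbf j+e_\alpha}\,c_{\mathbf j+e_\beta}\;q_{\sigma(\mathbf j+e_\alpha+e_\beta)} .
$$

Fix $\mathbf j$ and put $\sigma=\sigma(\mathbf j)<r$. Write the vector $(\bar c_{\mathbf j+e_\alpha})_\alpha$ as $a+b$, where $a$ is supported on the labels with $j_\alpha\ge1$ and $b$ on the others. The contribution of $\mathbf j$ is the off-diagonal part of

$$
r^{-M-1}\big[q_\sigma\,aa^\dagger+q_{\sigma+1}(ab^\dagger+ba^\dagger)+q_{\sigma+2}\,bb^\dagger\big].
$$

With $\tau=(r-\sigma)/(d-\sigma)\le r/d$, we have $q_{\sigma+1}=\tau q_\sigma$ and $q_{\sigma+2}\le\tau^2q_\sigma$. Removing the diagonal at most doubles the trace norm. The contribution therefore has trace norm at most

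$$
2r^{-M-1}q_\sigma\big(\|a\|+\tau\|b\|\big)^2
\le4r^{-M}\Big(\frac{q_\sigma\|a\|^2}{r}+\frac{q_{\sigma+1}\|b\|^2}{d}\Big).
$$

Sum over $\mathbf j$ and regroup by $\mathbf k=\mathbf j+e_\alpha$. Entries of $a$ correspond to $k_\alpha\ge2$, and entries of $b$ to $k_\alpha=1$. In both cases the accompanying probability is $q_{\sigma(\mathbf k)}$.

Let $n_1(\mathbf k)$ count the entries equal to one, and $n_2(\mathbf k)$ those at least two. Summing over $y$ with Eq. (5) bounds the left side of the lemma by

$$
4\sum_{|\mathbf k|=M}\frac{M!}{\prod_\alpha k_\alpha!}\,r^{-M}q_{\sigma(\mathbf k)}\Big(\frac{n_2(\mathbf k)}r+\frac{n_1(\mathbf k)}d\Big).
$$

The weight in this sum is the probability that $M$ independent uniform draws from the random set $S$ have histogram $\mathbf k$. Under this distribution $n_1\le M$ and $\mathbb E\,n_2\le\binom M2/r$, which proves the lemma. ∎

## Appendix C: Details of the bound for a hidden eigenbasis

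We prove Theorem 3. If $r>d/2$, Theorem 2 already gives $N_S^*>\sqrt d/4$, so assume $r\le d/2$. Put

$$
\kappa=mKs^{5/m}.
$$

If $\kappa>s$, the claimed bound is less than one shot and follows from Eq. (1). So assume $\kappa\le s$.

Let $Q$ be the distribution of the record when every copy is maximally mixed. We will bound $\mathbb E_H\mathrm{TV}(P_H,Q)$. For this purpose we may fix the learner's internal randomness and refine its measurements to rank one.

We twice use the following inequality for independent uniform phases, which follows by expanding both sides:

$$
\mathbb E\Big|\sum_\alpha x_\alpha z_\alpha\Big|^{2j}\le j!\Big(\sum_\alpha|x_\alpha|^2\Big)^j. \tag{6}
$$

### C.1 A common kernel for all shots

We generate $\psi\sim\mathcal E_r(H)$ in two stages. Independently of $H$, draw uniformly random disjoint sets of labels $S_1,\dots,S_s$. Their sizes are fixed, sum to $r$ and differ by at most one. With independent uniform phases $z_\alpha$ and $\zeta_k$, set

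$$
u_k=|S_k|^{-1/2}\sum_{\alpha\in S_k}z_\alpha|\alpha\rangle,\qquad
a_k=\sqrt{|S_k|/r}\le\sqrt{2/s},\qquad
\psi=\sum_{k=1}^sa_k\zeta_ku_k .
$$

Write $\omega$ for $H$ together with all these variables except $\zeta$.

A *setting* consists of a time $t$ and a POVM $\{d\mu_w|v_w\rangle\langle v_w|\}$, where the $v_w$ are unit vectors. The weights $\mu_w$ are the outcome probabilities for the maximally mixed state. The map

$$
u\mapsto\big(\sqrt d\,\langle v_w|e^{-iHt}|u\rangle\big)_w
$$

is an isometry into $L^2(\mu)$. The images $X_k$ of the $u_k$ are therefore orthonormal. Norms of functions below are those of $L^2(\mu)$.

For the state $\psi$, outcome $w$ has probability $\mu_w(1+g_w(\zeta))$, where

$$
g(\zeta)=b+\sum_{k\ne j}a_ka_j\,\zeta_k\bar\zeta_j\,X_k\bar X_j,\qquad b=\sum_ka_k^2|X_k|^2-1 .
$$

Let $C$ be the least number such that, for all complex coefficients $x_{kj}$,

$$
\Big\|\sum_{j<k}x_{kj}X_k\bar X_j\Big\|^2\le C\sum_{j<k}|x_{kj}|^2 .
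$$

By complex conjugation, the same bound holds for the sum over $j>k$. Define the *cost* of the setting as

$$
\lambda=\|b\|^2+8C/s .
$$

It depends on $\omega$ but not on $\zeta$.

Let $\Phi(\zeta)=\big(1,(\zeta_k\bar\zeta_j/\sqrt s)_{k\ne j}\big)$. Then $g(\zeta)=A\Phi(\zeta)$ for a linear map $A$ whose three column blocks have squared norms at most $\|b\|^2$, $4C/s$ and $4C/s$. Hence $\|A\|^2\le\lambda$.

For kernels in $(\zeta,\zeta')$, write $G\preceq G'$ when $G'-G$ is positive semidefinite. We have shown that

$$
\sum_w\mu_w\,g_w(\zeta)g_w(\zeta')\preceq\lambda\,\Gamma(\zeta,\zeta'),\qquad
\Gamma=\langle\Phi(\zeta),\Phi(\zeta')\rangle=\frac1s\Big|\sum_k\bar\zeta_k\zeta'_k\Big|^2. \tag{7}
$$

The kernel $\Gamma$ is the same for every setting.

### C.2 The mean cost of a setting

We show that every fixed setting satisfies

$$
\mathbb E_\omega\lambda\le\bar\lambda\equiv C_1\,mK^2s^{5/m-1}\log s, \tag{8}
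$$

with $C_1$ universal.

**The diagonal term.** Fix $w$ and put $\xi_\alpha=d|\langle v_w|\alpha\rangle|^2$. These numbers average to one over $\alpha$, and Eq. (4) gives $\mathbb E\xi_\alpha^2\le K^2$.

The value $b(w)$ equals $r^{-1}\sum_{\alpha\in S}(\xi_\alpha-1)$ plus cross terms within the sets $S_k$. The first part is a centered sample mean, drawn without replacement, so its mean square is at most $K^2/r$. The cross terms are orthogonal to it and to each other under the phase average. They contribute

$$
r^{-2}\,\mathbb E\sum_k\sum_{\alpha\ne\beta\in S_k}\xi_\alpha\xi_\beta\le K^2\sum_ka_k^4\le2K^2/s .
$$

Thus $\mathbb E\|b\|^2\le3K^2/s$.

**Large amplitudes.** Equations (4) and (6), with Jensen's inequality, give $\mathbb E|X_k(w)|^{2m}\le(mK)^m$. Let $\Omega_k$ be the set of outcomes with $|X_j(w)|^2\le\kappa$ for all $j\le k$, and put

$$
\theta=\sum_{w\notin\Omega_s}\mu_w\Big(\sum_k|X_k(w)|^2\Big)^2 .
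$$

Outside $\Omega_s$, the squared sum is at most $s^2\kappa^{2-m}\sum_k|X_k|^{2m}$. Hence

$$
\mathbb E\theta\le s^3\kappa^{2-m}(mK)^m=\kappa^2/s^2\le\kappa/s. \tag{9}
$$

**The off-diagonal terms.** Define $T_k:\mathbb C^{k-1}\to L^2(\mu)$ and $Y_k$ by

$$
T_kx=\mathbf 1_{\Omega_{k-1}}X_k\sum_{j<k}x_j\bar X_j,\qquad Y_k=T_kT_k^\dagger .
$$

On $\Omega_s$ all the indicators equal one and $|X_k|^2\le\kappa$. Outside $\Omega_s$ we apply the Cauchy–Schwarz inequality to the coefficients. Using also the orthonormality of the $\bar X_j$, we obtain

$$
C\le\Big\|\sum_kY_k\Big\|+\theta,\qquad\|Y_k\|\le\kappa+\theta. \tag{10}
$$

Let $\mathbb E_{k-1}$ denote expectation conditional on $H$, on $S_1,\dots,S_{k-1}$ and on their phases. At least $d/2$ labels remain unused, so $\mathbb E_{k-1}u_ku_k^\dagger\preceq(2/d)I$. By the isometry, $\mathbb E_{k-1}|\langle f,X_k\rangle|^2\le2\|f\|^2/d$ for every $f$ fixed by the conditioning. Therefore

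$$
\mathbb E_{k-1}\langle f,Y_kf\rangle
=\sum_{j<k}\mathbb E_{k-1}\big|\langle f\mathbf 1_{\Omega_{k-1}}X_j,X_k\rangle\big|^2
\le\frac{2s\kappa}{d}\|f\|^2\le\frac{2\kappa}s\|f\|^2 .
$$

The last step uses $s^2\le d$.

Set $Z_k=Y_k/(2\kappa)$ if $\|Y_k\|\le2\kappa$, and $Z_k=0$ otherwise. Then $Z_k$ depends only on $H$ and the first $k$ sets and their phases, and

$$
0\preceq Z_k\preceq I,\qquad\operatorname{Tr}Z_k\le s,\qquad\mathbb E_{k-1}Z_k\preceq I/s .
$$

We bound $\Sigma_k=\sum_{j\le k}Z_j$ by the method of Ahlswede and Winter [14]. The Golden–Thompson inequality and $e^{Z_k}\preceq I+2Z_k$ give

$$
\operatorname{Tr}e^{\Sigma_k}\le\operatorname{Tr}e^{\Sigma_{k-1}}+2\operatorname{Tr}\big[(e^{\Sigma_{k-1}}-I)Z_k\big]+2\operatorname{Tr}Z_k .
$$

Thus $F_k=\mathbb E\operatorname{Tr}(e^{\Sigma_k}-I)$ satisfies $F_0=0$ and $F_k\le(1+2/s)F_{k-1}+2s$. It follows that $F_s\le2e^2s^2$. By Jensen's inequality,

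$$
\mathbb E\|\Sigma_s\|\le\log(1+2e^2s^2).
$$

If some $Y_k$ was discarded, Eq. (10) implies $\theta>\kappa$, and hence $\|Y_k\|\le2\theta$. Consequently

$$
C\le2\kappa\|\Sigma_s\|+(2s+1)\theta .
$$

With Eq. (9), this gives $\mathbb E\,C=O(\kappa\log s)$. Together with the bound on $b$, it proves Eq. (8).

### C.3 Adaptive choices

We use the second-moment method [15], applied to quantum state testing in Ref. [16]. Equation (7) allows us to use it directly on an adaptive protocol.

Fix $\omega$, and consider a protocol whose costs sum to at most $\Lambda$ along every branch. Let $\mathcal L(\zeta)$ be the likelihood ratio of its record with respect to maximally mixed copies. We claim that

$$
G(\zeta,\zeta')\equiv\mathbb E_Q[\mathcal L(\zeta)\mathcal L(\zeta')]\preceq e^{\Lambda\Gamma(\zeta,\zeta')}. \tag{11}
$$

Products and exponentials of kernels are taken pointwise. By the Schur product theorem, multiplication by a positive semidefinite kernel preserves $\preceq$, and all powers of $\Gamma$ are positive semidefinite.

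We argue by induction on the depth of the protocol. With no shots, $G=1\preceq e^{\Lambda\Gamma}$. Otherwise, let the first setting have cost $\lambda$. By induction, the kernel $G_w$ of the continuation after outcome $w$ satisfies $G_w\preceq e^{(\Lambda-\lambda)\Gamma}$. Using $\sum_w\mu_wg_w=0$ and Eq. (7),

$$
G=\sum_w\mu_w\big(1+g_w(\zeta)\big)\big(1+g_w(\zeta')\big)G_w
\preceq(1+\lambda\Gamma)\,e^{(\Lambda-\lambda)\Gamma}\preceq e^{\Lambda\Gamma}.
$$

This proves Eq. (11).

Now average over independent $\zeta$ and $\zeta'$. A positive semidefinite kernel has nonnegative average, and Eq. (6) gives $\mathbb E\,\Gamma^j\le j!$. For $\Lambda<1$, the $\chi^2$ divergence of the $\zeta$-averaged record from the maximally mixed one is therefore

$$
\mathbb E\,G-1\le\frac{\Lambda}{1-\Lambda}.
$$

For $\Lambda=1/101$, the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ bounds their distance by $1/20$.

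Finally, take an arbitrary learner, and let $P_\omega$ be its $\zeta$-averaged record distribution. For the analysis, stop it just before any shot that would raise its total cost above $1/101$. The preceding bound applies to the stopped protocol, and records that are not stopped have unchanged probabilities. Every event $E$ thus satisfies $Q(E)-P_\omega(E)\le1/20+Q(\text{stopped})$, so

$$
\mathrm{TV}(P_\omega,Q)\le\tfrac1{20}+Q(\text{stopped}).
$$

Under $Q$, the settings of the original learner are independent of $\omega$. Equation (8) and Markov's inequality give $\mathbb E_\omega Q(\text{stopped})\le101\,N_S\bar\lambda$.

If $N_S\le1/(2020\,\bar\lambda)$, convexity now gives $\mathbb E_H\mathrm{TV}(P_H,Q)\le1/10$. The same argument applies to $-H$, which has the same eigenstates. Some $H$ therefore has $\mathrm{TV}(P_H,P_{-H})\le1/5$, contradicting Eq. (1). Hence $N_S^*>1/(2020\,\bar\lambda)$, as claimed. ∎
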